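# Tweedie Moment Projected Diffusions with a Memorised Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Tweedie moment projected diffusion (TMPD) solves linear inverse problems with a diffusion prior, and is exact when that prior is Gaussian. A diffusion model is fitted to finitely many points, however, and the exact minimiser of its training loss is the score of their empirical measure. We determine what TMPD samples with this score, for $N$ training points in dimension $d\to\infty$ and a fixed number of measurements. As it commits to a training point, the sampler performs a Bayesian update with the wrong likelihood, which we compute in closed form. For Gaussian training data we show that (i) TMPD is asymptotically exact if and only if $N$ is super-exponential in $d$; (ii) otherwise its limit law fails to fit the observation even as the noise vanishes, because the likelihood it uses tends to an Epanechnikov kernel of positive width; (iii) differentiating the Tweedie covariance, which TMPD holds fixed, restores the fit up to a sharp logarithmic factor. The underlying limit theorem also covers non-Gaussian data and other samplers, including DPS and ΠGDM.

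## 1 Introduction

A pretrained diffusion model becomes a solver for inverse problems once a guidance term is added to its reverse process. The exact term is intractable, so it is usually approximated through moments of the denoising distribution. DPS (Chung et al., 2023) and ΠGDM (Song et al., 2023) use the mean. TMPD (Boys et al., 2024) also uses the covariance. Its justification is exactness for Gaussian priors, together with a total variation bound for priors whose density relative to a Gaussian is bounded above and below (Boys et al., 2024, Proposition 3 and Theorem 1).

This paper asks whether that exactness survives when the Gaussian prior is replaced by $N$ samples from it. Bayes' rule is insensitive to the replacement: by the law of large numbers, the posterior of the measured coordinates converges as $N\to\infty$, whatever the dimension. TMPD turns out to converge to something else.

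To illustrate, draw the training points from $\mathcal N(0,I_d)$ with $1\ll\log N\ll d$, and observe $k$ coordinates $z$ as $y=z+\sigma\epsilon$. Let $d\to\infty$ and then $\sigma\to0$. The posterior of $z$ concentrates at $y$, while the law of the TMPD output tends to the density proportional to

$$\big(1+|y|^2-|y-z|^2\big)_+\,e^{-|z|^2/2}.$$

For $k=1$ and $y=0$, the root mean square residual is about $0.42$ prior standard deviations.

Section 2 sets up the samplers and Section 3 introduces their effective likelihoods. Section 4 states the limit theorems, which Section 5 compares with earlier work. Section 6 applies them to two alternatives to TMPD. All proofs are in the appendices.

## 2 Technical Background

We write $\mu(\phi)$ for $\int\phi\,d\mu$. For a prior $\mu$, let

$$\mu_{t,\theta}(dx)\propto\exp(\theta\cdot x-t|x|^2/2)\,\mu(dx).$$

This is the denoising distribution of $x_0\sim\mu$ given $\tilde x=\sqrt\alpha\,x_0+\sqrt{1-\alpha}\,\epsilon$, where $t=\alpha/(1-\alpha)$ and $\theta=\sqrt\alpha\,\tilde x/(1-\alpha)$. In these variables the reverse SDE is the stochastic localisation process (Eldan, 2013; Montanari, 2023), in both its variance preserving and variance exploding forms. With a guidance term $u_t\approx\nabla_\theta\log p(y\mid\theta_t)$, the sampler and its output are

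$$d\theta_t=(m_t+u_t)\,dt+dW_t,\qquad\theta_0=0,\qquad\hat x=\lim_{t\to\infty}\theta_t/t.\tag{1}$$

Here $m_t=\langle x\rangle_t$, and $\langle\cdot\rangle_t$ and $\operatorname{Cov}_t$ are the mean and covariance under $\mu_{t,\theta_t}$.

### 2.1 Moment guidance for the linear inverse problem

Write $x=(z,\xi)\in\mathbb R^k\times\mathbb R^n$, so that $d=k+n$. We observe $y=Hx_0+\sigma\epsilon$ with $Hx=z$, $\sigma>0$ and $\epsilon\sim\mathcal N(0,I_k)$. A *moment guidance* is a term

$$u_t=(\nabla_\theta M_t)^\top G(t,M_t)=\operatorname{Cov}_t(x,\psi(z))\,G(t,M_t),\qquad M_t=\langle\psi(z)\rangle_t.\tag{2}$$

We assume that $\psi:\mathbb R^k\to\mathbb R^{k'}$ is continuous with polynomial growth. We assume that $G$ is continuous, and bounded uniformly in $t$ on bounded sets.

Let $\bar z_t$ and $V_t$ be the denoising mean and covariance of $z$. We consider three choices.

- **TMPD** has $\psi(z)=(z,zz^\top)$ and $u_t=\operatorname{Cov}_t(x,z)(V_t+\sigma^2I)^{-1}(y-\bar z_t)$.
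- **Full-gradient TMPD** has the same $\psi$ and $u_t=\nabla_\theta\log\mathcal N(y;\bar z_t,V_t+\sigma^2I)$. TMPD is obtained from it by not differentiating $V_t$.
- **Mean-only guidance** has $\psi(z)=z$. DPS with a deterministic step size and ΠGDM take $G(t,\bar z)$ proportional to $y-\bar z$.

In the first two cases $G$ is defined on the closed convex set $\{V\succeq0\}$ of moment vectors, and we extend it by projection onto that set.

### 2.2 Memorised priors

The training points $x_j=(z_j,\xi_j)$, $1\le j\le N$, are independent with law $\pi=\nu\otimes\lambda^{\otimes n}$. Here $\nu$ is a sub-Gaussian law on $\mathbb R^k$. The law $\lambda$ on $\mathbb R$ is either $\mathcal N(0,1)$ or atomless with compact support.

We run (1) with the prior $\mu=N^{-1}\sum_j\delta_{x_j}$. The drift is bounded, so the solution is unique in law. We denote by $\hat\nu$ the law of $H\hat x$ given the training set.

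Let $\mathsf I(t)$ be the mutual information between $\xi\sim\lambda$ and $t\xi+W_t$. It increases from $0$ to $\infty$. Its derivative is half the minimum mean square error (Guo et al., 2005), which is continuous and positive. When $(\log N)/d\to\kappa<\infty$, the *collapse time* $t_*$ is defined by $\mathsf I(t_*)=\kappa$. For Gaussian $\lambda$ this gives $1/(1+t_*)=e^{-2\kappa}$.

## 3 Effective Likelihoods

### 3.1 The effective likelihood of a moment guidance

We first motivate the definition informally. Until time $t_*$ the memorised model behaves like the population model. Then, in a short window, training points compete for weight in the denoising distribution.

At any moment at most one point $z$ has appreciable weight $p$, and the remaining points average to a fixed law $\gamma$. The moment vector therefore moves along the chord from $\bar\psi=\gamma(\psi)$ to $\psi(z)$. On this chord $p$ is a one-dimensional diffusion whose ratio of drift to variance is $(\psi(z)-\bar\psi)\cdot G$. By the scale function formula, it travels from a small weight $\varepsilon$ to $1$ with probability about $\varepsilon\,\ell_\gamma(z)$, where

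$$\frac1{\ell_\gamma(z)}=\int_0^1\exp\Big(-2\int_0^p(\psi(z)-\bar\psi)\cdot G\big(t_*,\bar\psi+p'(\psi(z)-\bar\psi)\big)\,dp'\Big)\,dp.\tag{3}$$

We take (3) as the definition of the *effective likelihood*. We write $\Lambda\gamma$ for the probability measure proportional to $\ell_\gamma\,\gamma$.

As a check, exact guidance takes $\psi$ to be the likelihood and $G(t,M)=1/M$. Then (3) gives $\ell_\gamma=\psi/\bar\psi$, so $\Lambda$ is Bayes' rule.

### 3.2 The effective likelihood of TMPD

**Proposition 1 (Closed form).** *Let $\gamma$ have mean $a$ and covariance $vI$, with $v>0$. For TMPD,*

$$\ell_\gamma(z)=\frac1{\sigma^2+v}\cdot\frac{\Delta}{1-e^{-\tau\Delta}},\tag{4}$$

*extended by continuity to $\Delta=0$, where*

$$\Delta=v+|y-a|^2-|y-z|^2,\qquad\tau=\int_0^1\frac{dp}{\sigma^2+(1-p)(v+p|z-a|^2)}.$$

The proof is in Appendix A. Apart from normalisation, the noise enters only through $\tau$, which grows like $\log(1/\sigma)$. However large $\tau$ becomes, it suppresses only the points with $\Delta<0$.

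## 4 Theoretical Guarantees

Throughout, $k$, $y$, $\sigma$, $\nu$, $\lambda$ and the guidance are fixed while $N,d\to\infty$. We begin with the case in which the population sampler is exact, so that all error is due to memorisation.

**Theorem 1 (Gaussian data distribution).** *Let $\pi=\mathcal N(0,I_d)$ and run TMPD.*

*(i) Suppose that $(\log N)/d\to\kappa<\infty$, and put $v=e^{-2\kappa}$. Let $\nu^\star$ be the law of $z$ when*

$$a\sim\mathcal N\Big(\frac{(1-v)\,y}{1+\sigma^2},\ \frac{(1-v)(v+\sigma^2)}{1+\sigma^2}I\Big),\qquad p(z\mid a)\propto\frac{\Delta}{1-e^{-\tau\Delta}}\,\mathcal N(z;a,vI).\tag{5}$$

*Then $\hat\nu(h)\to\nu^\star(h)$ in probability for every bounded measurable $h$.*

*(ii) Given the training set, consider the total variation distance between the law of $\hat x$ and the posterior under the memorised prior. It tends to zero in probability if and only if $(\log N)/d\to\infty$.*

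*(iii) As $\sigma\to0$, the law $\nu^\star$ converges in total variation to the law of $z$ when*

$$a\sim\mathcal N\big((1-v)y,\ v(1-v)I\big),\qquad p(z\mid a)\propto\big(v+|y-a|^2-|y-z|^2\big)_+\,\mathcal N(z;a,vI).$$

By rotation invariance, Theorem 1 holds for every $H$ with $k$ orthonormal rows. The limit in (iii) has a density, so the failure to fit the observation persists at every exponential sample size.

Part (i) is a case of the following result.

**Theorem 2 (General data distribution and guidance).** *Take $\pi$ as in Section 2.2 and any moment guidance, and suppose that $(\log N)/d\to\kappa<\infty$. Let $\vartheta$ solve the $k$-dimensional version of (1)–(2) with prior $\nu$, and assume that it does not explode on $[0,t_*]$. Then for every bounded measurable $h$,*

$$\hat\nu(h)\longrightarrow\mathbb E\big[(\Lambda\nu_{t_*,\vartheta_{t_*}})(h)\big]\quad\text{in probability}.$$

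*In particular, when $\kappa=0$ the limit is $(\Lambda\nu)(h)$, whatever $\lambda$ is.*

Both theorems are proved in Appendix B. Non-explosion is automatic if $\kappa=0$ or if $\nu$ has compact support. It also holds for Gaussian $\nu$ with DPS, ΠGDM or either version of TMPD, since the drift is then affine.

## 5 Related Work

The TMPD approximation also appears in Finzi et al. (2023) and Rozet et al. (2024). The guarantees of Boys et al. (2024) need a density relative to a Gaussian, so they do not apply to an empirical prior.

The closest work is that of Burns and Fridovich-Keil (2026), who use empirical priors as a computable reference for DPS, ΠGDM and TMPD. They observe numerically that these samplers misweight modes and return modes inconsistent with the data. Our theorems give the exact limit law of such errors in high dimension. Porteous et al. (2026) express the bias of DPS as a Feynman–Kac expectation over paths. We also start from a change of measure on paths, and the work lies in evaluating it. Dandapanthula and Boffi (2026) compute the bias of plug-in reward guidance for Gaussian targets and exhibit a failure of mode selection in mixtures.

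The collapse transition and its location were obtained by Biroli et al. (2024) through the random energy model. Ventura et al. (2026) use that picture in a heuristic analysis of classifier-free guidance, and Xun and Price (2026) use the narrowness of the transition to prove query lower bounds. These works concern the phases on either side of the transition. The bias found here arises inside the transition window.

Two tools in our proof are borrowed. The truncation in Lemma 2 is the soft covering argument of Han and Verdú (1993). The test functions in Lemma 4 are modelled on the martingales of Walsh's Brownian motion (Walsh, 1978; Barlow et al., 1989).

## 6 Examples

We now ask whether other guidance terms fit the observation. In this section $\pi=\mathcal N(0,I_d)$, and $z$ has the limit law of Theorem 2. The proofs are in Appendix C.

### 6.1 Guidance through the mean

**Proposition 2 (No guidance strength suffices).** *Let $\kappa=0$ and $0<\varepsilon<|y|$. Every mean-only guidance satisfies*

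$$\mathbb P(|z-y|\le\varepsilon)\le\frac{2(k+1)\,\varepsilon}{|y|}.$$

The bound does not involve $G$. No choice of step size or loss function in this class makes the limit law concentrate at $y$.

### 6.2 Differentiating the covariance

**Proposition 3 (The omitted term restores the fit).** *For full-gradient TMPD and every $\kappa<\infty$, as $\sigma\to0$,*

$$\frac{z-y}{\sigma\sqrt{2(k+1)\log(1/\sigma)}}$$

*converges in law to the uniform distribution on the unit ball of $\mathbb R^k$.*

The derivative of the covariance vanishes for the Gaussian population. For a sample from that population, it reduces the residual from order one to order $\sigma\sqrt{\log(1/\sigma)}$. The posterior residual is Gaussian of order $\sigma$, so this sampler is still not exact.

## 7 Discussions, limitations and future work

Exactness for a Gaussian prior does not transfer to exponentially many samples from it. Formula (3) offers a second test for a proposed guidance term, and evaluating it requires only one-dimensional integrals.

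Our results concern the exact empirical score, which a trained network need not attain. They also concern the continuous-time sampler started at zero signal-to-noise ratio, and a discretisation that steps over the collapse window may behave differently. The limit $\sigma\to0$ is taken after $d\to\infty$, and we give no rates. Natural next cases are a growing number of measurements and data with dependent coordinates.

## References

- M. Barlow, J. Pitman and M. Yor (1989). On Walsh's Brownian motions. *Séminaire de Probabilités XXIII*.
- G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard (2024). Dynamical regimes of diffusion models. arXiv:2402.18491.
- B. Boys, M. Girolami, J. Pidstrigach, S. Reich, A. Mosca and O. D. Akyildiz (2024). Tweedie moment projected diffusions for inverse problems. *TMLR*. arXiv:2310.06721.
- B. A. Burns and S. Fridovich-Keil (2026). When, why, and how do diffusion posterior samplers fail? A finite-sample lens. arXiv:2605.30330.
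- H. Chung, J. Kim, M. T. McCann, M. L. Klasky and J. C. Ye (2023). Diffusion posterior sampling for general noisy inverse problems. *ICLR*.
- S. Dandapanthula and N. M. Boffi (2026). Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- M. Finzi, A. Boral, A. G. Wilson, F. Sha and L. Zepeda-Núñez (2023). User-defined event sampling and uncertainty quantification in diffusion models for physical dynamical systems. *ICML*.
- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- T. S. Han and S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- N. Kazamaki (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579.
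- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai and M. G. Delgadino (2026). Diffusion-based posterior sampling: a Feynman–Kac analysis of bias and stability. arXiv:2605.06538.
- F. Rozet, G. Andry, F. Lanusse and G. Louppe (2024). Learning diffusion priors from observations by expectation maximization. *NeurIPS*.
- J. Song, A. Vahdat, M. Mardani and J. Kautz (2023). Pseudoinverse-guided diffusion models for inverse problems. *ICLR*.
- E. Ventura, B. Achilli, L. Ambrogioni and C. Lucibello (2026). Emergence of distortions in high-dimensional guided diffusion models. arXiv:2602.00716.
- J. B. Walsh (1978). A diffusion with a discontinuous local time. *Astérisque* 52–53.
- Z. Xun and E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Proofs for Section 3

**Proof of Proposition 1.** Put $w=z-a$. The point at position $p$ on the chord is the moment vector of $(1-p)\gamma+p\delta_z$. This mixture has mean $a+pw$ and covariance $V=(1-p)(vI+pww^\top)$. Hence

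$$(V+\sigma^2I)w=D(p)\,w,\qquad D(p)=\sigma^2+(1-p)(v+p|w|^2).$$

Twice the inner integrand in (3) is therefore

$$\frac{2w\cdot(y-a-pw)}{D(p)}=\frac{D'(p)+\Delta}{D(p)}.$$

Setting $\tau(p)=\int_0^pD^{-1}$, we obtain

$$\frac1{\ell_\gamma(z)}=\int_0^1\frac{D(0)}{D(p)}e^{-\Delta\tau(p)}\,dp=D(0)\,\frac{1-e^{-\Delta\tau(1)}}{\Delta}.\qquad\square$$

## B Proofs for Section 4

### B.1 Three processes

Constants $c,C>0$ do not depend on $n$. Put $\rho=1+|\psi|$, $\rho_j=\rho(z_j)$ and $\psi_j=\psi(z_j)$.

**Unguided process.** Under $\mathbb P$, draw the training set and an independent uniform index $J$, and set $\theta_t=tx_J+W_t$. Let $\mathcal F_t$ be generated by the training set and $\theta_{[0,t]}$. The denoising weights $p_j(t)=\mathbb P(J=j\mid\mathcal F_t)$ satisfy the filtering equation

$$dp_j=p_j\,(x_j-m_t)\cdot dB_t,\qquad dB_t=d\theta_t-m_t\,dt,$$

where $B$ is a Brownian motion. The training points are distinct, so $p_J(t)\to1$. The symbols $\mathbb E$, $o_P$ and $O_P$ refer to $\mathbb P$.

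**Guided process.** We use the following result (Kazamaki, 1994, Theorems 2.3 and 3.1). Let $X$ be a continuous martingale with $X_0=0$ and $\mathbb E\big[[X]_\infty-[X]_S\mid\mathcal F_S\big]\le c$ for all stopping times $S$. Then its stochastic exponential $\mathcal E(X)$ is a uniformly integrable martingale. Moreover $\mathbb E[\mathcal E(X)_\infty^{1+\varepsilon}]\le C$, where $\varepsilon>0$ and $C$ depend only on $c$.

Given the training set, $M$ is a bounded martingale, so this applies to

$$L=\mathcal E\Big(\int u_t\cdot dB_t\Big)=\mathcal E\Big(\int G(t,M_t)\cdot dM_t\Big).$$

Under $\mathbb Q=L_\infty\mathbb P$ the training set keeps its law, $\theta$ solves (1) by Girsanov's theorem, and $\hat x=x_J$.

**Population process.** Write $\theta=(\vartheta,\eta)\in\mathbb R^k\times\mathbb R^n$. Under $\mathbb P$, the law of $x_J$ given only $\theta_{[0,t]}$ is $\pi_t=\pi_{t,\theta_t}=\nu_t\otimes\lambda_t$, where $\lambda_t$ is a product measure on $\mathbb R^n$. The law of $(z_J,\vartheta)$ does not depend on $n$, and we use one copy of it for all $n$. Let

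$$L^0=\mathcal E\Big(\int G(t,\nu_t(\psi))\cdot d\nu_t(\psi)\Big).$$

Non-explosion means that $\mathbb EL^0_{t_*}=1$. The limit in Theorem 2 is then $\mathbb E[L^0_{t_*}(\Lambda\nu_{t_*})(h)]$.

Define

$$r_t=\frac{d\nu_t}{d\nu},\qquad r_t^*=\sup_z r_t(z),\qquad U_t=\frac1N\frac{d\lambda_t}{d\lambda^{\otimes n}},\qquad w_j=r_t(z_j)U_t(\xi_j).$$

Then $p_j=w_j/\sum_lw_l$. For $j\ge2$ put $q_j=p_j/(1-p_1)$. Finally, put $\bar\xi=\xi-\lambda_t(\xi)$. We use four elementary facts.

- **(F1)** Given $J=1$ and $\theta_{[0,t]}$, the variables $z_1\sim\nu_t$, $\xi_1\sim\lambda_t$ and $x_2,\dots,x_N\sim\pi$ are independent. If $Y_j\ge0$ are $\mathcal F_t$-measurable and are permuted along with the training points, then $\mathbb E\sum_jp_jY_j=\mathbb E[Y_1\mid J=1]$.
- **(F2)** For every $m$, $\mathbb E\langle\rho^m\rangle_t=\mathbb E\nu_t(\rho^m)=\nu(\rho^m)<\infty$. By dominated convergence, $t\mapsto\nu_t$ is continuous on $[0,\infty)$ in total variation weighted by $\rho^m$.
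- **(F3)** By Jensen's inequality, $\log r_t^*\le|\vartheta_t|^2/(2t)+C|\vartheta_t|+Ct$. Hence $\sup_{t\in[t_n,Ct_n]}r^*_t=O_P(1)$ for bounded $t_n>0$.
- **(F4)** The assumption on $\lambda$ gives $\lambda_t(\bar\xi\bar\xi^\top)\preceq CI$ and $\lambda_t(|\bar\xi|^4)\le Cn^2$.

### B.2 Estimates on the weights

For $\kappa<\infty$, let $\omega=\sqrt{\log N}$, so that $\omega\to\infty$ and $\omega\le C\sqrt n$. Parametrise the collapse window by

$$n\,\mathsf I(t(s))=\log N+s\omega,\qquad|s|\le\sqrt\omega.$$

Uniformly in $s$, we have $t(s)\to t_*$, $nt(s)\asymp\omega^2$ and $0<t'(s)\le C\omega/n$. Put

$$\chi_t=\lambda_t(U_t\le1),\qquad\delta_t=\sup_{b\in\mathbb R}\lambda_t\big(e^{-|\log U_t-b|}\big).$$

**Lemma 1.** *At $t=t(s)$, uniformly in $s$,*

$$\mathbb E\big(\log U_t(\xi_J)-s\omega\big)^2\le C\omega^2,\qquad\mathbb E\delta_t^2\le C/\omega^2.$$

*For fixed $s$, also $1/\chi_t=O_P(1)$.*

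*Proof.* We have $\log(NU_t)=\sum_{i\le n}\iota_i$. Here $\iota_i=\zeta_i-\log\lambda(e^{\zeta_i})$ is evaluated at the $i$th coordinate, and $\zeta_i(\xi)=\eta_{t,i}\xi-t\xi^2/2$. At $\xi_J$ the terms are i.i.d. with mean $\mathsf I(t)$.

By Jensen's inequality, $\log\lambda(e^{\zeta_i})$ lies between the means of $\zeta_i$ under $\lambda$ and under $\lambda_t$. Since $Y_i=\eta_{t,i}/\sqrt t$ has bounded moments, $\mathbb E|\iota_i|^m\le C_mt^{m/2}$. This gives the first bound.

Let $v_i$ be the variance of $\iota_i$ under $\lambda_t$. Then $v_i/t$ is the variance of $Y_i\xi-\sqrt t\,\xi^2/2$ under a tilt of $\lambda$. As $\lambda$ is atomless, this is a continuous positive function of $(t,Y_i)\in[0,C]\times[1,2]$. Since $\mathbb P(Y_i\in[1,2])\ge c$, we get $\mathbb Ev_i\ge ct$.

By Chebyshev's inequality, outside an event of probability $C/n$ we have $\sum v_i\ge cnt$, and the third absolute central moments of the $\iota_i$ under $\lambda_t$ sum to at most $Cnt^{3/2}$. The Berry–Esseen theorem then puts the law of $\log U_t$ under $\lambda_t$ within Kolmogorov distance $C/\sqrt n$ of a Gaussian with mean $\lambda_t(\log U_t)$ and variance at least $c\omega^2$.

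Every unit interval thus has mass at most $C/\omega$, so $\delta_t\le C/\omega$. On the exceptional event we use $\delta_t\le1$. For fixed $s$, the first bound gives $\lambda_t(\log U_t)=O_P(\omega)$, which proves the last claim. $\square$

**Lemma 2.** *Condition on $J=1$. Let $t=t_n>0$ be bounded, with $\varepsilon_t:=\lambda_t(U_t\wedge U_t^{-1})=o_P(1)$. Let $\phi,\tilde\phi$ be functions of $z$, possibly depending on $\theta_{[0,t]}$, that are bounded in absolute value by $C\rho^m$. Then:*

*(a) $\sum_{j\ge2}w_j\phi(z_j)=\chi_t\nu_t(\phi)+o_P(1)$ and $\max_{j\ge2}w_j=o_P(1)$;*

*(b) $\sum_{i,j\ge2,\ i\ne j}w_iw_j\,\phi(z_i)\tilde\phi(z_j)\,\bar\xi_i\cdot\bar\xi_j=o_P(\sqrt n)$;*

*(c) $\mathbb E\big[\sum_{j\ge2}q_j\rho_j^m\mid\theta_{[0,t]}\big]\le r_t^*\,\nu(\rho^m)$.*

*Proof.* All expectations are conditional on $\theta_{[0,t]}$. For $j\ge2$ we have $N\,\mathbb E[f(\xi_j)U_t(\xi_j)]=\lambda_t(f)$. So some $U_t(\xi_j)$ exceeds $1$ with probability at most $\varepsilon_t$. We may therefore replace $U_t(\xi_j)$ by $\tilde U_j=U_t(\xi_j)\mathbf 1\{U_t(\xi_j)\le1\}$, which satisfies $\sum_j\mathbb E\tilde U_j^2\le\varepsilon_t$.

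(a) The sum now has mean $(1-1/N)\chi_t\nu_t(\phi)$ and variance at most $\varepsilon_tr_t^*\nu_t(\phi^2)$. Also $\max_jw_j\le r_t^*(\sum_j\tilde U_j^2)^{1/2}$. Apply (F2) and (F3).

(b) Let $Y_j=\tilde U_jr_t(z_j)\phi(z_j)\bar\xi_j$, and put $\bar Y=N\mathbb EY_2$ and $\Sigma=N\mathbb E[Y_2Y_2^\top]$. Then

$$\bar Y=\nu_t(\phi)\,\lambda_t(\bar\xi\,\mathbf 1_{U_t\le1}),\qquad\Sigma\preceq r_t^*\nu_t(\phi^2)\,\lambda_t\big(U_t\mathbf 1_{U_t\le1}\bar\xi\bar\xi^\top\big).$$

By (F4) and Cauchy–Schwarz, $|\bar Y|$ and $\|\Sigma\|_{\rm op}$ are $O_P(1)$, and $\operatorname{tr}\Sigma\le O_P(1)\,n\sqrt{\varepsilon_t}$. Define $Y'_j$, $\bar Y'$ and $\Sigma'$ likewise from $\tilde\phi$.

Centring both factors splits $\sum_{i\ne j}Y_i\cdot Y_j'$ into four parts. The constant part is at most $|\bar Y||\bar Y'|$. The two linear parts have second moments at most $\bar Y'^\top\Sigma\bar Y'$ and $\bar Y^\top\Sigma'\bar Y$. The doubly centred part has second moment at most $2\operatorname{tr}(\Sigma\Sigma')=o_P(n)$.

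(c) Here no truncation is used. Let $q_j^*$ be $q_j$ with $r_t(z_j)$ replaced by $r_t^*$. It is independent of $z_j$, and $(r_t(z_j)/r_t^*)\,q_j^*\le q_j\le q_j^*$. Since $\nu(r_t)=1$, the left inequality gives $\sum_j\mathbb Eq_j^*\le r_t^*$. The right inequality then gives (c). $\square$

Let $\mathbb P_0$ make the training set and $\theta$ independent, each with its law under $\mathbb P$.

**Lemma 3.** *Let $t_n>0$ be bounded, with $U_{t_n}(\xi_J)=o_P(1)$. Then $\|\mathbb P-\mathbb P_0\|_{\rm TV}\to0$ on $\mathcal F_{t_n}$, and $L_{t_n}-L^0_{t_n}=o_P(1)$.*

*Proof.* The hypothesis gives $\varepsilon_{t_n}\to0$ and $\chi_{t_n}\to1$ in probability. Put $Z_t(\phi)=\sum_{j\le N}w_j\phi(z_j)$. Then $\langle\phi\rangle_t=Z_t(\phi)/Z_t(1)$, and $Z_t(1)=d\mathbb P/d\mathbb P_0$ on $\mathcal F_t$.

Under $\mathbb P_0$ the proof of Lemma 2(a) applies to all $N$ terms, so $Z_{t_n}(\phi)-\nu_{t_n}(\phi)\to0$ in probability. For $\phi\ge0$ this difference has mean zero, and its negative part is dominated by the uniformly integrable $\nu_{t_n}(\phi)$. So it tends to zero in $L^1(\mathbb P_0)$. Taking $\phi=1$ proves the first claim.

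Put $\bar x=x-\pi_t(x)$ and $dB^0=d\theta-\pi_t(x)\,dt$. Under $\mathbb P_0$, $B^0$ is a Brownian motion, and $Z_t(\phi)$ and $\nu_t(\phi)$ are martingales with

$$dZ_t(\phi)=Z_t(1)\langle\phi\bar x\rangle_t\cdot dB^0_t,\qquad d\nu_t(\phi)=\pi_t(\phi\bar x)\cdot dB_t^0.$$

By Doob's inequality their difference tends to zero in probability, uniformly on $[0,t_n]$. Hence so does its quadratic variation. Applying this to $1$ and to the components of $\psi$ gives

$$\sup_{t\le t_n}|M_t-\nu_t(\psi)|+\int_0^{t_n}\Big(|m_t-\pi_t(x)|^2+\big|\operatorname{Cov}_t(x,\psi)-\operatorname{Cov}_{\pi_t}(x,\psi)\big|^2\Big)dt=o_P(1).$$

Let $u_t^0=\operatorname{Cov}_{\pi_t}(x,\psi)G(t,\nu_t(\psi))$, so that $L^0=\mathcal E(\int u^0\cdot dB^0)$. Continuity of $G$ gives $\int_0^{t_n}|u-u^0|^2=o_P(1)$, and $\int_0^{t_n}|u^0|^2=O_P(1)$. Since $dB=dB^0-(m_t-\pi_t(x))\,dt$, we get $\log L_{t_n}-\log L^0_{t_n}=o_P(1)$. $\square$

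### B.3 An approximate martingale in the collapse window

Fix $K>0$, $A\ge1$ and $R\ge2A$. Set $t_\pm=t(\pm K)$, $\gamma=\nu_{t_-}$ and $\bar\psi=\gamma(\psi)$. Define

$$\Omega_A=\{\gamma(\rho^3)\le A^3\},\qquad T=\inf\{t\ge t_-:\langle\rho\rangle_t\ge2R\}.$$

Let $\tilde G$ be $G$ times a compactly supported continuous cutoff in $M$, with values in $[0,1]$ and equal to $1$ for $|M|\le2R$. Let $S_z$ solve

$$S_z''(p)=-2S_z'(p)\,(\psi(z)-\bar\psi)\cdot\tilde G\big(t_*,\bar\psi+p(\psi(z)-\bar\psi)\big),\qquad S_z(0)=0,\quad S_z'(0)=1.\tag{6}$$

From now on $C$ may depend on $A$ and $R$, while $C_A$ does not depend on $R$. On $\Omega_A$ we have $S_z(1)=1/\ell_\gamma(z)$ whenever $\rho(z)\le R$. Each chord meets the support of the cutoff in a set of bounded length, so $S_z'\le C$ and $|S_z''|\le C\rho(z)$.

For $p\le1\wedge(2A/\rho(z))$ the chord stays in a ball whose radius depends only on $A$. Hence $1/C_A\le S_z'(p)\le C_A$ on this range, with or without the cutoff. It follows that

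$$S_z(p)\ge\frac{p\wedge\rho(z)^{-1}}{C_A},\qquad\frac{S_z(p)}{S_z(1)}\le C_A\,\rho(z)\,p,\qquad\ell_\gamma(z)\le C_A\,\rho(z).\tag{7}$$

If $\rho(z)\le2A$, we also have $S_z(p)\le C_Ap$ and $\ell_\gamma(z)\ge1/C_A$.

Call a function $g$ of $z$ and $\vartheta_{t_-}$ *admissible* if $|g|\le C\rho$, $\gamma(g)=0$, and $g=0$ off $\Omega_A$. For such $g$ and $t\ge t_-$, define

$$F_t=\sum_jf_j(p_j(t)),\qquad f_j=g(z_j)\,S_{z_j}.$$

**Lemma 4.** *Let $\mathcal D_t$ be the drift of $F_t$ under $\mathbb Q$. For fixed $K$, $A$ and $R$,*

$$\int_{t_-}^{t_+\wedge T}|\mathcal D_t|\,dt=o_P(1).$$

*Proof.* Write $f'_j,f''_j$ for the derivatives at $p_j$, and $\langle f'\rangle=\sum_jp_jf'_j$. Before $T$, Itô's formula gives $\mathcal D_t=\sum_{i,j}p_ip_j\beta_{ij}\,x_i\cdot x_j$, where

$$\beta_{ij}=(f_i'-\langle f'\rangle)\,(\psi_j-M_t)\cdot\tilde G(t,M_t)+\frac12\sum_lf_l''\,(\mathbf 1_{i=l}-p_l)(\mathbf 1_{j=l}-p_l).$$

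We use this formula to define $\mathcal D_t$ on all of $[t_-,t_+]$. The matrix $(p_ip_j\beta_{ij})$ has zero row and column sums, so we may replace $\xi_j$ by $\bar\xi_j$:

$$\mathcal D_t=\sum_{i,j}p_ip_j\beta_{ij}\,z_i\cdot z_j+\sum_{i\ne j}p_ip_j\beta_{ij}\,\bar\xi_i\cdot\bar\xi_j+\sum_jp_j^2\beta_{jj}|\bar\xi_j|^2.\tag{8}$$

For $b>0$ let

$$\mathcal G_t=\big\{\langle\rho\rangle_t\le2R,\ \ r_t^*\le b,\ \ \max_j|\bar\xi_j|^2\le bn\big\}.$$

A union bound gives $\max_j|\xi_j|^2=O_P(n)$, because $\log N=O(n)$. Doob's inequality gives $\sup_t|\lambda_t(\xi)|^2=O_P(n)$. Together with (F3), this shows that for large $b$ the event $\mathcal G_t$ holds throughout $[t_-,t_+\wedge T)$ with probability close to one, uniformly in large $n$.

Since $t'(s)\le C\omega/n$, dominated convergence reduces the lemma to the following claim. For fixed $b$ and $t=t(s)$, the expectation $\mathbb E[|\mathcal D_t|\mathbf 1_{\mathcal G_t}]$ is $O(n/\omega)$ uniformly in $|s|\le K$, and is $o(n/\omega)$ for each $s$.

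On $\mathcal G_t$ we have $\sum_lp_l\rho_l\le2R$, and so $|\beta_{ij}|\le C\rho_i\rho_j$. Given $J=1$ and for fixed $s$, Lemmas 1 and 2(a) and (F2) yield

$$\sum_{j\ge2}q_j\phi(z_j)=\gamma(\phi)+o_P(1),\qquad\max_{j\ge2}q_j=o_P(1),\qquad\Big(\sum_jw_j\Big)^{-1}=O_P(1).\tag{9}$$

The log-odds of $p_1$ equal $\log U_t(\xi_1)$ plus a term not involving $\xi_1$. Therefore

$$\mathbb E\big[p_1(1-p_1)\mid J=1,\theta_{[0,t]},z_1,x_2,\dots,x_N\big]\le\delta_t.\tag{10}$$

**Bounding the first term.** On $\mathcal G_t$ the first term of (8) is at most $C\langle\rho^2|z|^2\rangle_t$ in absolute value. This has bounded mean, while $n/\omega\to\infty$.

**Bounding the second term.** Let $X^2=\sum_{i\ne j}p_ip_j(\bar\xi_i\cdot\bar\xi_j)^2$. By (F1), the inequality $p_j\le q_j$, and (F4),

$$\mathbb E[X^2\mathbf 1_{\mathcal G_t}]\le\mathbb E\Big[\sum_{j\ge2}q_j(\bar\xi_1\cdot\bar\xi_j)^2\mathbf 1_{|\bar\xi_j|^2\le bn}\,\Big|\,J=1\Big]\le Cn.$$

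On $\mathcal G_t$ the second term is at most $CX\langle\rho^2\rangle_t$, so its $L^{3/2}$ norm there is $O(\sqrt n)$. As $\sqrt n\le Cn/\omega$, it suffices to show that the term is $o_P(\sqrt n)$ on $\mathcal G_t$. By symmetry we may condition on $J=1$.

By Cauchy–Schwarz, the summands involving the index $1$ total at most

$$CX\rho_1\Big(p_1(1-p_1)\sum_{j\ge2}q_j\rho_j^2\Big)^{1/2}.$$

This is $o_P(\sqrt n)$ by (9), (10) and Lemma 1.

For distinct $i,j\ge2$, the bound $|f_i'-g(z_i)|+p_i|f_i''|\le C\rho_i^2p_i$ gives

$$\beta_{ij}=(g(z_i)-\langle f'\rangle)(\psi_j-M_t)\cdot\tilde G(t,M_t)+\frac12\sum_lf_l''p_l^2+O\big(\rho_i^2\rho_j^2\max_lq_l\big).$$

The error contributes at most $CX\langle\rho^4\rangle_t\max_lq_l=o_P(\sqrt n)$. The rest is a linear combination, with bounded coefficients, of products $\phi(z_i)\tilde\phi(z_j)$ whose factors are $1$, $g$ or components of $\psi$. It contributes $o_P(\sqrt n)$ by Lemma 2(b) and the last part of (9).

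**Bounding the third term.** Put $\psi_q=\sum_{l\ge2}q_l\psi_l$. Then $\beta_{11}=(1-p_1)^2\,\Theta(p_1)$, where

$$\Theta(p)=\Big(f_1'(p)-\sum_{l\ge2}q_lf_l'\Big)(\psi_1-\psi_q)\cdot\tilde G\big(t,\psi_q+p(\psi_1-\psi_q)\big)+\frac12f_1''(p)+\frac12\sum_{l\ge2}q_l^2f_l'',$$

and $f_l',f_l''$ are evaluated at $(1-p)q_l$. Given $\theta_{[0,t]}$, the variable $\Theta^*=\sup_{p\in[0,1]}|\Theta(p)|$ does not involve $\xi_1$. By (F1), (10) and Lemma 1, the third term has absolute mean on $\mathcal G_t$ at most

$$bn\,\mathbb E\big[\delta_t\Theta^*\mathbf 1_{r_t^*\le b}\mid J=1\big]\le\frac{Cn}{\omega}\,\mathbb E\big[(\Theta^*)^2\mathbf 1_{r_t^*\le b}\mid J=1\big]^{1/2}.$$

We have $\Theta^*\le C(\rho_1^2+\sum_{l\ge2}q_l\rho_l^2)$. By Lemma 2(c), $\Theta^*\mathbf 1_{r_t^*\le b}$ is therefore bounded in $L^4$, uniformly in $s$. It remains to show that $\Theta^*=o_P(1)$.

By (9), uniformly in $p$,

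$$\sum_{l\ge2}q_lf_l'=\gamma(g)+o_P(1)=o_P(1),\qquad\sum_{l\ge2}q_l^2f_l''=o_P(1),\qquad\psi_q=\bar\psi+o_P(1).$$

Also $t\to t_*$, $\rho_1$ is tight, and $\tilde G$ is uniformly continuous on bounded time intervals. Hence, up to a uniform $o_P(1)$, $\Theta(p)$ equals

$$g(z_1)\Big[S_{z_1}'(p)\,(\psi_1-\bar\psi)\cdot\tilde G\big(t_*,\bar\psi+p(\psi_1-\bar\psi)\big)+\frac12S_{z_1}''(p)\Big],$$

which vanishes by (6). $\square$

### B.4 Proof of Theorem 2

Assume $|h|\le1$, and fix $A$ and $R$. We use two admissible functions, specified below. Let $K=K_n\to\infty$, with $K_n\le\sqrt\omega$, so slowly that Lemma 4 holds for both. By Lemma 1, $U_{t_-}(\xi_J)\to0$ and $U_{t_+}(\xi_J)\to\infty$ in probability.

**Passing from $\mathbb P$ to $\mathbb Q$.** By Lemma 3, $L_{t_-}$ and $L^0_{t_-}$ converge in probability to $L^0_{t_*}$. Their means are at most $1=\mathbb EL^0_{t_*}$, so both converge in $L^1$.

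Between $t_-$ and $T$, both $M$ and $G$ are bounded by $C$. Kazamaki's theorem therefore bounds $L_T/L_{t_-}$ in $L^{1+\varepsilon}$. This ratio has conditional mean one given $\mathcal F_{t_-}$, so $L_T$ is uniformly integrable in $n$. Consequently every $\mathcal F_T$-measurable $o_P(1)$ variable also tends to zero in $\mathbb Q$-probability.

**Before the window.** At time $t_-$ we have $w_J=o_P(1)$ and $\chi_{t_-}\to1$. Lemma 2(a) gives $\langle\phi\rangle_{t_-}=\gamma(\phi)+o_P(1)$ and $\max_jp_j=o_P(1)$. Since $|F_t-\langle g\rangle_t|\le C\langle\rho^2\rangle_t\max_jp_j$, we get $F_{t_-}=o_P(1)$. Taking $\phi=\rho$ shows that $\Omega=\Omega_A\cap\{T>t_-\}$ satisfies $\mathbb P(\Omega_A\setminus\Omega)\to0$.

**After the window.** Both $1/r_t(z_J)$ and $\sum_{j\ne J}w_j$ have mean at most one, so $p_J(t_+)\to1$ in probability. Let $\hat J$ maximise $p_j(t_+)$. For $t\ge t_+$, the process $\sum_{j\ne\hat J}p_j(t)\rho_j$ is a nonnegative martingale with mean $\mathbb E[\rho_J\mathbf 1_{J\ne\hat J}]\to0$. Its supremum is thus $o_P(1)$. As $|f_j'|\le C\rho_j$, it follows that $F_T-F_{T\wedge t_+}=o_P(1)$.

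**Optional stopping.** On $\Omega$ we have $|F_t|\le C$ for $t_-\le t\le T$. Stop at $T\wedge t_+$, or earlier if $\int_{t_-}^t|\mathcal D|$ reaches a level $\varepsilon$. The conditional $\mathbb Q$-mean of the stopped value is within $\varepsilon$ of $F_{t_-}$. By Lemma 4, early stopping has vanishing $\mathbb Q$-probability. Since $\varepsilon$ is arbitrary,

$$\mathbf 1_\Omega\,\mathbb E_{\mathbb Q}[F_T\mid\mathcal F_{t_-}]\to0\quad\text{in }L^1(\mathbb Q).\tag{11}$$

**Removing the truncation.** On $\Omega_A$, take

$$g=\rho\,\mathbf 1_{\rho>R}-\varepsilon_R\mathbf 1_{\rho\le2A},\qquad\varepsilon_R=\frac{\gamma(\rho\mathbf 1_{\rho>R})}{\gamma(\rho\le2A)}\le\frac{2A^3}{R^2}.$$

Let $\mathcal B=\{T<\infty\}\cup\{\rho_J>R\}$. On $\Omega\cap\mathcal B$ we have $\sum_{j:\rho_j>R}p_j(T)\rho_j\ge1$. By (7) and the line following it, $F_T\ge\mathbf 1_{\mathcal B}/C_A-C_A\varepsilon_R$ on $\Omega$. Then (11) gives

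$$\limsup_n\mathbb Q(\Omega\cap\mathcal B)\le C_A/R^2.\tag{12}$$

**Identifying the limit.** On $\Omega_A$, now take

$$g=(h-h_R)\,\ell_\gamma\mathbf 1_{\rho\le R},\qquad h_R=\frac{\gamma(h\ell_\gamma\mathbf 1_{\rho\le R})}{\gamma(\ell_\gamma\mathbf 1_{\rho\le R})}.$$

On $\Omega\setminus\mathcal B$ we have $F_T=h(z_J)-h_R$. By (7), on $\Omega$ we have $|F_T|\le C_AR$ and $|h_R-(\Lambda\gamma)(h)|\le C_A/R^2$. Combining (11) and (12),

$$\limsup_n\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[h(z_J)\mid\mathcal F_{t_-}]-(\Lambda\gamma)(h)\big|\le\frac{C_A}R+2\,\mathbb E\big[L^0_{t_*}\mathbf 1\{\nu_{t_*}(\rho^3)\ge A^3\}\big].\tag{13}$$

It remains to condition on the training set, that is, on $\mathcal F_0$. We have $\hat\nu(h)=\mathbb E_{\mathbb Q}[h(z_J)\mid\mathcal F_0]$. Up to an error that vanishes in $L^1$,

$$\mathbb E_{\mathbb Q}[(\Lambda\gamma)(h)\mid\mathcal F_0]=\mathbb E\big[L^0_{t_-}(\Lambda\gamma)(h)\mid\mathcal F_0\big].$$

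The integrand on the right is a uniformly integrable function of $\vartheta_{[0,t_-]}$ alone. By Lemma 3 we may replace $\mathbb P$ by $\mathbb P_0$, which removes the conditioning. By (F2), (7) and dominated convergence, the resulting expectation tends to $\mathbb E[L^0_{t_*}(\Lambda\nu_{t_*})(h)]$.

The $L^1$ distance from $\hat\nu(h)$ to this limit is thus asymptotically at most the right side of (13). Let $R\to\infty$ and then $A\to\infty$. $\square$

### B.5 Proof of Theorem 1

**Part (i).** Here $\nu_t=\mathcal N(a_t,(1+t)^{-1}I)$ with $a_t=\vartheta_t/(1+t)$. The population guidance is the exact likelihood score, and

$$L_t^0=\frac{\mathcal N\big(y;a_t,(\sigma^2+(1+t)^{-1})I\big)}{\mathcal N\big(y;0,(1+\sigma^2)I\big)}.$$

Under $\mathbb P$ we have $a_{t_*}\sim\mathcal N(0,(1-v)I)$. Reweighting by $L^0_{t_*}$ gives the law of $a$ in (5). Now apply Theorem 2 and Proposition 1.

**Part (ii).** We use the elementary bounds

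$$\frac{e^{-\tau|\Delta|}}\tau\le\frac\Delta{1-e^{-\tau\Delta}}\le|\Delta|+\frac1\tau\le|\Delta|+\sigma^2+v+|z-a|^2.\tag{14}$$

Suppose first that $(\log N)/d\to\infty$. For each fixed $t>0$ we have $\log U_t(\xi_J)=O_P(n)-\log N\to-\infty$, so Lemma 3 gives $L_t\to L_t^0$ in probability. Moreover $\sup_t|M_t|=O_P(1)$, and

$$\mathbb E\operatorname{tr}\big([M]_\infty-[M]_t\big)=\mathbb E|\psi(z_J)-M_t|^2\le\mathbb E|\psi(z_J)-\nu_t(\psi)|^2.$$

The right side does not depend on $n$ and vanishes as $t\to\infty$. So $L_\infty/L_t\to1$ in probability as $t\to\infty$, uniformly in $n$.

Hence $L_\infty$ converges in probability to $\mathcal L(z_J)$, where $\mathcal L(z)=\mathcal N(y;z,\sigma^2I)/\mathcal N(y;0,(1+\sigma^2)I)$. Both have mean one, so the convergence holds in $L^1$. This gives

$$\mathbb E\sum_j\big|\mathbb Q(J=j\mid\mathcal F_0)-\mathcal L(z_j)/N\big|\to0.$$

Since $N^{-1}\sum_j\mathcal L(z_j)\to1$, the total variation distance tends to zero.

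Otherwise, pass to a subsequence with $\kappa<\infty$. The posterior of $z$ converges to a Gaussian with covariance $\sigma^2(1+\sigma^2)^{-1}I$. It suffices to show that $\nu^\star$ has heavier tails. Let $\bar v$ be $v$ plus the variance of a coordinate of $a$, so that

$$\bar v=\frac{\sigma^2+2v-v^2}{1+\sigma^2}>\frac{\sigma^2}{1+\sigma^2}.$$

For large $|z|$, restrict $a$ to the unit ball around $(1-v/\bar v)z$. When $v=1$ this simply means $a=0$. Then $|z-a|\asymp|z|$, $|\Delta|\le C|z|^2$ and $\tau\le C|z|^{-2}\log|z|$. By (14), the normalised effective likelihood is at least $|z|^{-C}$. The density of $\nu^\star$ is therefore at least $\exp(-|z|^2/(2\bar v)-C|z|)$, as required.

**Part (iii).** Couple the Gaussian variables $a$ so that they converge as $\sigma\to0$. Then $\tau\to\infty$, and $\Delta/(1-e^{-\tau\Delta})\to\Delta_+$. The limit is positive near $z=y$, and (14) supplies a dominating function. So the conditional laws converge in total variation, and hence so do their mixtures. $\square$

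## C Proofs for Section 6

### C.1 Proof of Proposition 2

Here $\gamma=\mathcal N(0,I_k)$ and $\bar\psi=0$. For a unit vector $e$ and $r>0$, a change of variables in (3) gives

$$\frac r{\ell_\gamma(re)}=\int_0^r\exp\Big(-2\int_0^{r'}e\cdot G(0,r''e)\,dr''\Big)\,dr'.$$

This increases with $r$. Given its direction, $|z|$ therefore has a density equal to $r^k$ times a nonincreasing function. Such a density gives the interval $[|y|-\varepsilon,|y|+\varepsilon]$ mass at most

$$1-\Big(\frac{|y|-\varepsilon}{|y|+\varepsilon}\Big)^{k+1}\le\frac{2(k+1)\varepsilon}{|y|}.\qquad\square$$

### C.2 Proof of Proposition 3

For the Gaussian population $V_t$ does not depend on $\theta$, so $a$ has the law in (5). By coupling, it suffices to work conditionally on values of $a$ that converge as $\sigma\to0$.

Put $w=z-a$, $\zeta=y-z$ and $q=1-p$. Since $G$ is the gradient of a Gaussian log-likelihood, the inner integral in (3) is a difference of two log-likelihoods. So $1/\ell_\gamma(z)$ is proportional to

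$$\mathcal J(z)=\int_0^1\det\Sigma_q\,\exp\big(|\Sigma_q^{-1/2}(\zeta+qw)|^2\big)\,dq,\qquad\Sigma_q=(\sigma^2+qv)I+q(1-q)ww^\top.$$

Always $\mathcal J\ge v^k/(k+1)$. For $|\zeta|\le1$ we have $\det\Sigma_q\asymp(\sigma^2+q)^k$, and the exponent lies between

$$\frac{|\zeta|^2}{\sigma^2+Cq}-C\qquad\text{and}\qquad\frac{|\zeta|^2}{\sigma^2+vq}+C.$$

Write $|\zeta|^2=\beta\sigma^2\log(1/\sigma^2)$. The ball in the statement is $\{\beta<k+1\}$.

**Inside the ball.** Fix $\beta<k+1$. The function $|\zeta|^2/x+\beta\log x$ is convex in $\log x$. It vanishes at $x=\sigma^2$ and is bounded at $x=2$, so it is bounded above on $[\sigma^2,2]$. Taking $x=\sigma^2+vq$ bounds the integrand by $C(1+q^{k-\beta})$, which is integrable. By dominated convergence, $\mathcal J(z)$ tends to its value at $\sigma=0$ and $z=y$. This value is finite and positive, and depends neither on $\beta$ nor on the direction of $\zeta$.

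**Outside the ball.** Suppose that $|\zeta|\le1$ and $b=|\zeta|^2/\sigma^2\ge1$. Integrating over $q\le\sigma^2/b$ gives $\mathcal J\ge c\,\sigma^{2k+2}e^b/b$. For each $\varepsilon>0$, the set $\{\beta>k+1+\varepsilon,\ |\zeta|\le1\}$ therefore has mass $o(\sigma^k)$ under $\mathcal J^{-1}\gamma$.

If $|\zeta|>1$, then $|w|\le C|\zeta|$. Integrating over $q\le\sigma^2$ gives $\mathcal J\ge\sigma^{2k+2}e^{c/\sigma^2}$ for small $\sigma$. This region also has mass $o(\sigma^k)$.

The ball has mass of order $\sigma^k\log^{k/2}(1/\sigma)$. By the uniform lower bound on $\mathcal J$, the shell $k+1\le\beta\le k+1+\varepsilon$ has $O(\varepsilon)$ times that mass. The density of $\gamma$ is continuous and positive at $y$, so the rescaled law converges to the uniform law on the ball. $\square$
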